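# A Continuum of Optimal Rates for Sequential Prediction with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential prediction with abstention, correctly labeled adversarial examples are mixed into an i.i.d. stream. The learner pays for every wrong prediction and for every abstention on an i.i.d. example. We determine which exponents the optimal error can have for binary classes on countable domains, when the distribution is unknown, the adversary is adaptive, and the target is fixed in advance.

Our main result is that the exponents fill an interval. For every $\alpha\in[1/2,2/3]$, some class of VC dimension at most two has optimal error between $\Omega(T^\alpha)$ and $O(T^\alpha\log T)$. The construction also realizes more general growth functions, including ones whose exponent oscillates forever. We then show that the only other exponents are $0$ and $1$. The set of exponents is therefore exactly $\{0\}\cup[1/2,2/3]\cup\{1\}$.

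## 1 Introduction

Realizable binary classification has few worst-case rates. Over $T$ rounds, the optimal number of mistakes is bounded or linear on adversarial data, and bounded, logarithmic or linear on i.i.d. data. The injection model of [GHMS23] combines these two kinds of data. An adversary inserts examples into an i.i.d. stream, and the learner may abstain on the insertions for free, without being told which they are.

Edelman and Goel [EG25] showed that this model has a rate of its own: when the distribution is unknown, a class of paths in a tree forces error $\Omega(\sqrt T)$. They also gave a voting learner for half-planes with error $\tilde O(T^{2/3})$, and later obtained bounds of the form $\tilde O(T^{1-1/k})$ for other classes [EG26]. Subsequent work has pointed toward the exponent $1/2$. Improving on [YB26], the paper [BEGNY26] achieves $O(\sqrt{dT})$ for every class of VC dimension $d$ against oblivious adversaries. Against adaptive adversaries, $\tilde O(\sqrt T)$ is known for half-spaces and other structured classes [BEGNY26, Mon26].

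None of these papers exhibits an optimal exponent other than $0$, $1/2$ or $1$. This raises two questions: (1) *Can an exponent strictly between those of the two theorems in [EG25] be the true rate of a class?* (2) *What is the full list of exponents?*

We answer both for binary classes on countable domains, with a fixed target, an unknown distribution and an adaptive adversary.

1. For each $\alpha\in[1/2,2/3]$, we construct a class of VC dimension at most two whose optimal error is $T^\alpha$ up to a factor $O(\log T)$. The same holds for every admissible rate in the sense of Definition 1. By [BEGNY26], all these classes have error $O(\sqrt T)$ against oblivious adversaries, so adaptivity produces the whole interval.
2. We prove that no exponent lies in $(0,1/2)$ or $(2/3,1)$, which completes the list.

The exponent is set by an error-correcting code. Clean examples leak symbols of a secret codeword, and the adversary must spend rounds hiding them. The alphabet size determines how many rounds this takes.

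### Other Related Work

**Lower bound tools.** We build on the idea of [EG25] of hiding clean examples among indistinguishable decoys. To keep the VC dimension small, we use a theorem on finite groups of Auinger, Bitterlich and Otto [ABO22]. It is the only non-elementary result our proofs need. The codes come from a standard random-coding argument for list recovery.

**Upper bound tools.** Letting past examples vote, and charging each mistake to its voters, comes from [GHMS23, EG25]. Appendix C uses the star sets of [HY15] and the attackability argument of [BHQS21, GHMS23]. It also uses Winnow-style updates [Lit88] and boosting by filtering [Sch90]. Aggregating experts defined by a few past rounds was brought to this model by [YB26] and refined in [BEGNY26].

## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is countable, and $\mathcal F\subseteq\{-1,1\}^{\mathcal X}$ is nonempty. We write $[n]=\{1,\dots,n\}$. The VC dimension of $\mathcal F$ is the largest size of a set on which $\mathcal F$ realizes every labeling.

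**The Learning Model.** The learner knows $\mathcal F$ and $T$. Before play, the adversary secretly fixes a target $f\in\mathcal F$ and a distribution $\mathcal D$ on $\mathcal X$. In round $t$, knowing the past, it either injects a point $x_t$ of its choice or makes the round *clean*. In a clean round, $x_t$ is a fresh draw from $\mathcal D$. The learner sees $x_t$, outputs $\hat y_t\in\{-1,1,\perp\}$, and then sees $y_t=f(x_t)$. Its errors are

$$Err_{mis}=\sum_t\mathbf 1[\hat y_t=-y_t],\qquad Err_{abs}=\sum_t\mathbf 1[\hat y_t=\perp\text{ and round }t\text{ is clean}].$$

Let $R_T(\mathcal F)$ be the infimum over randomized learners of the supremum over adversaries of $\mathbb E[Err_{mis}+Err_{abs}]$. It is nondecreasing in $T$, and random guessing gives $R_T\le T/2$. The *exponent* of $\mathcal F$ is $\limsup_{T}\log(1+R_T)/\log T$.

**Definition 1 (Admissible rate).** A function $\varphi:[1,\infty)\to[1,\infty)$ is *admissible* if either $\varphi(T)=T^{2/3}$ or the following hold:

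- $\varphi(1)=1$, and $\varphi(T)/\sqrt T$ is nondecreasing.
- $\varphi(T)/T^{2/3-\varepsilon}$ is nonincreasing for some $\varepsilon>0$.

Every $T^\alpha$ with $1/2\le\alpha\le2/3$ is admissible. Fix an admissible $\varphi$, on which implicit constants may depend, and put

$$\lambda(T)=\varphi(T)^2/T,\qquad \psi(T)=T^2/\varphi(T)^3 .$$

Both functions are nondecreasing and at least $1$. They satisfy $\psi\lambda^2=\varphi$ and $\psi^2\lambda^3=T$.

## 3 Lower Bound

The class has one finite component for each integer $N\ge1$. Fix $N$ and set

$$L=\lceil\lambda(N)\rceil,\quad q=\lceil\psi(N)\rceil,\quad K=qL,\quad H=2LK^2,\quad n=H^2 .$$

Then $H\le64N$ and $LK\ge\varphi(N)$. Divide $H$ rounds into $L$ *epochs* of $2K^2$ rounds each.

Call the elements of $[K]$ *colors*. An *address* is a pair $(h,j)\in[L]\times[n]$, and $h$ is its *height*. Each color $g$ has a codeword $c_g:[L]\times[n]\to[q]$. Lemma 3 chooses the codewords, but the lower bound holds for any choice.

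In epoch $i$, the possible *tags* of an address are the $K$ colors if its height is $i$, and the $q$ symbols otherwise. The *correct tag* for color $g$ is

$$\mathrm{tag}_i(g;h,j)=\begin{cases}g&h=i,\\ c_g(h,j)&h\ne i.\end{cases}$$

**Plays.** A move in epoch $i$ has one of three forms:

- $\mathrm{pool}(h,j)$, for an address $(h,j)$;
- $\mathrm{decoy}(h,j,u)$, where $u$ is a possible tag of $(h,j)$;
- $\mathrm{key}(i,j,g)$, whose tag is a color $g$.

A *play* is a nonempty sequence of at most $H$ moves in which no epoch has two keys of the same color. Keys have label $+1$, and other moves have label $-1$.

There are two kinds of *items*. The *pool items* are the addresses. The *private items* are the plays that end in a decoy or a key. A private item takes its address, tag and label from its last move.

Round $t$ of a play *exhibits* an item. For a pool move this is the address, and otherwise it is the first $t$ moves of the play. For private items, write $a<b$ when $a$ is a proper prefix of $b$.

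**Systems.** A *system* is a finite set of *seeds*, each of which maps the items injectively to *points*. We can thus speak of the keys, private points and pool points of a seed.

Under a seed, a play produces a sequence of labeled points. Erasing the last label gives a *view* of that seed. A key $a$ is itself a play, and the labeled sequence it produces is the *past* of $a$. The past ends with $(a,+1)$.

For a past $\pi$, define

$$\mathrm{Later}(\pi)=\{x:\text{ some seed has keys }a<x\text{ such that }a\text{ has past }\pi\}.$$

When the seed is understood, $\mathrm{Later}(a)$ means Later of the past of $a$. If $a<b$, then $\mathrm{Later}(b)\subseteq\mathrm{Later}(a)$.

**The Base System.** Let $Q$ be the number of items. A *slot of epoch $i$* is a sequence of $2K^2(i-1)$ elements of $[Q]$. The *own slot* of a private item will record the part of its play that precedes its epoch.

A base seed is a pair $(\iota,r)$. Here $\iota$ is a bijection giving each item a *name* in $[Q]$, and $r$ gives each slot a color. The own slot of a private item is then the sequence of names exhibited in its play before its epoch begins.

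The point assigned to an item $e$ consists of its address, its name, and a *table*. The table has one entry for each slot $s$. If $s$ is a slot of epoch $i$, that entry is

$$\begin{cases}0&\text{if }\iota(e)\text{ occurs in }s,\\ \text{the tag of }e&\text{if }e\text{ is private and }s\text{ is its own slot},\\ \mathrm{tag}_i(r(s);\text{address of }e)&\text{otherwise.}\end{cases}\tag{1}$$

The first case ensures that points shown before an epoch do not reveal its color.

The next lemma limits how seeds overlap, without giving the learner more information.

**Lemma 1 (Gluing).** *There is a system whose seeds and points project onto those of the base system, compatibly with the maps from items, such that:*

- *(G1) Two incomparable keys of a seed are never both points of another seed.*
- *(G2) If $a<b$ are keys of a seed and both are points of a seed $v'$, then $a$ is a key of $v'$ with the same past.*
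- *(G3) If $a,b$ are incomparable keys of $v$, then $\mathrm{Later}(a)\cap\mathrm{Later}(b)$ contains only pool points of $v$.*
- *(G4) Fix a base seed and a play, and draw a uniform seed above that base seed. The law of the resulting view depends only on the base view.*

**Concept Class.** Take the system of Lemma 1 for each $N$, and let $\mathcal X$ be the disjoint union of their point sets. A point inherits the address, name and table of its projection. Each seed $v$ defines a concept that is $+1$ exactly on the keys of $v$. These concepts form $\mathcal F_\varphi$.

**Adversary.** The adversary draws a uniform base seed $(\iota,r)$ in component $N$, and then a uniform seed $v$ above it. The target is the concept of $v$, and $\mathcal D$ is uniform on the pool points of $v$.

In epoch $i$, let $s_i$ be the sequence of names shown in earlier epochs. Call $r(s_i)$ the *true color*. In each round, draw $j$ uniformly from $[n]$ and move as follows.

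- For each color $g$ that has no key yet in this epoch, play $\mathrm{key}(i,j,g)$ with probability $1/(4K^2)$.
- With the remaining probability, choose $(h,u)$ uniformly among the $(L-1)q+K$ pairs of a height and a possible tag. Play $\mathrm{pool}(h,j)$ if $u=\mathrm{tag}_i(r(s_i);h,j)$, and $\mathrm{decoy}(h,j,u)$ otherwise.

Every address has exactly one correct tag. Conditional on the past and on a pool move being made, the address is therefore uniform. So the adversary can first decide whether to make a pool move, and implement each such move as a clean round.

**Theorem 1.** *For every admissible $\varphi$, the class $\mathcal F_\varphi$ has VC dimension at most two, and $R_T(\mathcal F_\varphi)\ge\varphi(T)/1024$ for all $T\ge64$.*

*Proof Sketch.* The true color stays uniform from the learner's perspective throughout its epoch. Consider a point of the current height whose color has no key yet. It is a key with probability of order $1/K$, and it is clean with probability of order $1/K$. Every response therefore costs $\Omega(1/K)$. Such points fill a constant fraction of the $2LK^2$ rounds. Appendix A has the details.

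## 4 Upper Bound

The learner must handle every distribution and every component, including components built for much longer horizons. Set

$$\theta=\lceil\sqrt T\rceil,\qquad \kappa=T/\varphi(T),\qquad m=\lceil\varphi(T)\rceil.$$

Write $h(x)$ for the height of $x$. Write $x\to u$ if some seed has keys $x<u$. By (G2), $x\to u$ and $u\to x$ never both hold.

**Learner.** Once two incomparable keys have appeared, (G1) identifies the target. Until then, the observed keys form a chain. The *anchor* $\pi$ is the past of the second largest key in this chain. By (G1) and (G2), it is the same for every seed consistent with the history. The learner can therefore compute it, and the history implies all its labels.

Let $i(\pi)$ and $s(\pi)$ be the epoch and own slot of the anchor's last key. Before two distinct keys have appeared, the anchor is empty, with $\mathrm{Later}(\pi)=\mathcal X$ and $i(\pi)=0$.

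A *stage* is a maximal run of rounds with the same value of $i(\pi)\ge1$. The anchor only grows, so $s(\pi)$ is constant in a stage and different stages have different epochs. Cut each stage into *blocks* of $\lceil\kappa^2\rceil$ rounds, the last possibly shorter.

Suppose a point of the anchor's component arrives during a stage and has table entry $u\ne0$ at $s(\pi)$. If its height is $i(\pi)$, it *mentions* the color $u$. Otherwise it supplies the *clue* $(\text{its address},u)$. A color $g$ *fits* the clue $(a,u)$ if $c_g(a)=u$.

A color is *approved* for the rest of the stage as soon as either of these happens:

- it has been mentioned $\lceil\kappa\rceil$ times in the stage;
- it fits $m$ distinct clues from one block.

For $\varphi(T)=T^{2/3}$, the second condition is omitted.

> **Algorithm 1: Learner for $\mathcal F_\varphi$**
>
> On receiving $x$, if all concepts consistent with the history agree on $x$, predict their common label.
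>
> Otherwise, predict $-1$ if any of the following holds, and abstain if none does.
>
> 1. $x\notin\mathrm{Later}(\pi)$.
> 2. At least $\theta$ earlier rounds $t$ have $x_t\in\mathrm{Later}(\pi)$ and $x\not\to x_t$.
> 3. At least $\theta$ earlier rounds $t$ have $i(\pi)<h(x_t)\le h(x)$.
> 4. $h(x)=i(\pi)$, and the entry of $x$ at $s(\pi)$ is an approved color.
>
> After seeing the label, update the approvals and then the anchor.

**Theorem 2.** *For every admissible $\varphi$ and every adaptive adversary on $\mathcal F_\varphi$, Algorithm 1 satisfies*

$$Err_{mis}=O(\varphi(T)\log T),\qquad \mathbb E[Err_{abs}]=O(\varphi(T)\log T).$$

*Proof Sketch.* At cost $O(\sqrt T\log T)$, rules 1–3 handle everything except pool points of the current height. Each approval risks one mistake, and the code limits the number of approvals.

Only $O(\lambda(T))$ heights can hold more than a $1/\lambda(T)$ share of the remaining pool mass. Each costs $O(\kappa)$ abstentions before its true color is approved. At a lighter height, clean rounds supply clues much more often than abstentions, so the true color is approved through its clues. Appendix B has the details.

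## 5 The Full List of Exponents

**Theorem 3.** *Every nonempty binary class on a countable domain satisfies exactly one of the following:*

1. $R_T=O(\log T)$;
2. $R_T=\Omega(\sqrt T)$ *and* $R_T\le T^{2/3+o(1)}$;
3. $R_T=T/2$ *for every* $T$.

*The implicit constants and the $o(1)$ term may depend on the class.*

*Proof Sketch.* Either the class contains arbitrarily large analogues of the tree in [EG25], or a finite rank bounds the number of attackable examples. This separates the first case from the others.

If some learner beats random guessing at one horizon, its predictions after short histories define polynomially many voters. We combine them with $O(T^{2/3})$ mistakes, so that each voter covers only $\tilde O(T^{1/3})$ abstentions. In expectation, $T^{1/3+o(1)}$ voters cover all but $T^{2/3+o(1)}$ clean rounds. Appendix C has the details.

**Corollary 4.** *The exponents of binary classes on countable domains are exactly $\{0\}\cup[1/2,2/3]\cup\{1\}$.*

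*Proof.* Theorems 1 and 2 give the interval. A single concept has exponent $0$, and the class of all functions on $\mathbb N$ has exponent $1$. Theorem 3 excludes everything else. $\square$

The limit superior in the definition of the exponent is needed. Let the slope of $\log\varphi$ against $\log T$ alternate between $1/2$ and $3/5$ over rapidly growing ranges. Then $\varphi$ is admissible, and $\log R_T(\mathcal F_\varphi)/\log T$ does not converge.

## 6 Conclusion

Against adaptive injections, classes of VC dimension at most two already have a continuum of optimal rates. The exponents $1/2$ and $2/3$ in [EG25] are the endpoints of that continuum.

Our classes are abstract, and we make no claim about computational efficiency. It would be interesting to find a geometric class with an intermediate exponent. We also leave open whether the logarithm in Theorem 2 can be removed, and which rates of the form $T^{2/3\pm o(1)}$ occur.

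## A Proof of Theorem 1

### A.1 Proof of Lemma 1

We use the following part of the main lemma of [ABO22]. The *value* of a walk is the product of the group elements of its edges, with an inverse for each edge traversed backwards.

**Fact [ABO22].** *Let $E$ be the edge set of a finite connected oriented multigraph. There are a finite group $G$, generated by elements $[e]$ for $e\in E$, and sets $C(\gamma)\subseteq E$ for $\gamma\in G$, such that:*

- *(a) Every walk of value $\gamma$ uses every edge of $C(\gamma)$.*
- *(b) If a walk from $v$ to $v'$ has value $\gamma$, then some walk from $v$ to $v'$ of value $\gamma$ uses only edges of $C(\gamma)$. This walk may be empty.*

**Lifting a system.** Form a multigraph on the seeds of a system. For each pair of distinct seeds and each view $\tau$ common to them, add an edge marked $\tau$. This edge *carries* the points of $\tau$. Add edges carrying nothing to make the graph connected, orient all edges, and take $G$ from the Fact.

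The lifted seeds are the pairs $(v,\gamma)$ with $\gamma\in G$. An edge $e$ from $v$ to $v'$ lifts to edges from $(v,\gamma)$ to $(v',\gamma[e])$, carrying the same points.

If $v$ assigns the point $x$ to an item, then $(v,\gamma)$ assigns it the point $(x,Z)$. Here $Z$ is the connected component of $(v,\gamma)$ in the graph of lifted edges carrying $x$. In particular, the two ends of a lifted edge marked $\tau$ lift $\tau$ to the same view.

We show that every lift satisfies (G1), (G2) and (G4), and that lifting the base system twice also gives (G3).

**Property (G4).** Suppose distinct seeds $v,v'$ share the view $\tau$. The lifts of their edge marked $\tau$ match the seeds above $v$ with those above $v'$. Matched seeds lift $\tau$ in the same way. So the law of the lifted view depends only on $\tau$. This property is preserved when two lifts are composed.

**Shared points.** Suppose distinct lifted seeds $(v,\gamma)$ and $(v',\gamma')$ share a nonempty set $Y$ of points. For each $(x,Z)\in Y$, some walk from $v$ to $v'$ of value $\gamma^{-1}\gamma'$ uses only edges carrying $x$. By (a), every edge of $C(\gamma^{-1}\gamma')$ carries all these $x$. Lifting the walk from (b) gives:

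$$\text{the two seeds are joined by a walk in which consecutive seeds share a view containing }Y.\tag{2}$$

**Property (G1).** The private points in any one view of a seed are pairwise comparable. Apply this to the first view in (2).

**Property (G2).** Assume the seeds are distinct, and apply (2) with $Y=\{a,b\}$. Let $\pi$ be the past of $a$ in the first seed. It does not contain $b$.

Suppose $a$ is a key with past $\pi$ in some seed on the walk. The view shared with the next seed contains $a$, so it begins with the points of $\pi$. It also contains $b$, so it is longer than $\pi$ and includes all the labels of $\pi$. Hence $a$ is a key with past $\pi$ in the next seed. Induction along the walk proves (G2).

**Property (G3).** Work in the second lift, and use bars for projection to the first. Let $x\in\mathrm{Later}(a)\cap\mathrm{Later}(b)$, with witnessing seeds $v'$ and $v''$.

We claim that some view of $v$ contains both $a$ and $x$. This is clear if $v'=v$, so assume $v'\ne v$. There are three walks:

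- from $v$ to $v'$, on edges carrying $\bar a$;
- from $v'$ to $v''$, on edges carrying $\bar x$;
- from $v''$ to $v$, on edges carrying $\bar b$.

Let $\gamma$ be the value of the first. The other two, traversed backwards, also form a walk of value $\gamma$. By (a), every edge of $C(\gamma)$ carries $\bar a$ and at least one of $\bar x,\bar b$.

No edge carries both $\bar a$ and $\bar b$. Its ends would be two distinct seeds containing these incomparable keys of $\bar v$, contradicting (G1) for the first lift. So every edge of $C(\gamma)$ carries $\bar a$ and $\bar x$. By (b), lifts of such edges join $v$ to $v'$. The first edge of this walk gives the claimed view.

The point $x$ does not occur in the past of $a$, because $x$ is a later key in $v'$. So if $x$ is private in $v$, the claim gives $x>a$. By symmetry it also gives $x>b$, which is impossible for incomparable $a,b$. Thus $x$ is a pool point of $v$. $\square$

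### A.2 The dimension and the error

**VC dimension.** Three shattered points would all be keys of one seed. If two are incomparable, then by (G1) any concept positive on both is positive on the third. If they form a chain $a<b<c$, then by (G2) any concept positive on $b,c$ is positive on $a$. So no three points are shattered.

**Reduction to the base system.** The adversary ignores the learner's outputs. In each round, a learner therefore amounts to a randomized map from views to outputs. By (G4), a learner shown only the base view can sample a lifted view with the correct conditional law. It suffices to bound the error of randomized maps on base views.

**The true color is hidden.** Call $(h,j,u,y)$ the *signature* of a round, where $(h,j)$ is the chosen address, $u$ the chosen tag and $y$ the label. The signatures are generated independently of the seed. The values $j$ are independent of the other coordinates, and are all distinct with probability at least $1-H^2/(2n)=1/2$. Condition on any such distinct values.

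The exhibited items are now distinct. Given $r$ and all signatures, the item of round $t$ is determined by the names shown earlier. Its own name is therefore uniform among the unused names. It follows that the sequence of names, the function $r$ and the sequence of signatures are mutually independent.

Fix a round $t$ in epoch $i$. Condition further on all names shown in the $H$ rounds, on the signatures before round $t$, and on the values of $r$ away from $s_i$. The color $r(s_i)$ remains uniform, and it is independent of the next signature.

By (1), points from earlier epochs have entry $0$ at $s_i$. Points from epoch $i$ have the tag of their signature there. No other table entry involves $r(s_i)$. So the view at round $t$ is determined by the conditioning and the pair $(h,u)$ of that round.

**The cost of a round.** Let $g$ be a color with no key so far in the epoch, and consider the view given by $(h,u)=(i,g)$. A round is not a key with probability at least $3/4$, and there are at most $2K$ pairs $(h,u)$. Hence:

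- this view occurs with label $+1$ with probability $1/(4K^2)$;
- it occurs with label $-1$ with probability at least $3/(8K)$;
- it occurs in a clean round with probability at least $3/(8K^2)$.

Whatever the learner does on this view, it pays at least $1/(4K^2)$ in expectation.

An epoch has at most $2K^2\cdot K/(4K^2)=K/2$ keys in expectation. So in every round, at least $K/2$ colors are unused in expectation. Summing over the rounds and removing the conditioning gives

$$R_H\ge\frac12\cdot H\cdot\frac K2\cdot\frac1{4K^2}=\frac{LK}8\ge\frac{\varphi(N)}8 .$$

For $T\ge64$, take $N=\lfloor T/64\rfloor\ge T/128$. Then $H\le T$. Since $\varphi(T)/T$ is nonincreasing, $\varphi(N)\ge\varphi(T)/128$. $\square$

## B Proof of Theorem 2

### B.1 Two lemmas

A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 2.** *Let $\mathcal L$ be a finite laminar family on $\mathcal X$. Let $\lhd$ be a relation such that $u\lhd x$ or $x\lhd u$ for all $x,u$, including $x=u$. Draw $\xi_1,\dots,\xi_k$ independently from $\mathcal D$, and put*

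$$\mathrm{Bad}(A)=\{x\in A:\text{ fewer than }\theta\text{ indices }l\text{ have }\xi_l\in A\text{ and }\xi_l\lhd x\}.$$

*Then*

$$\mathbb E\max_{A\in\mathcal L}\mathcal D(\mathrm{Bad}(A))\le\frac{4\theta}k+\frac1T+T^2e^{-\theta/4}.$$

*Proof.* For each $a\in[T]$, take the minimal members of $\mathcal L$ among those of mass at least $a/T$. They are disjoint, so there are at most $T$ of them. Together these form a family $\mathcal L_0$ of at most $T^2$ sets.

Every $A\in\mathcal L$ of mass at least $1/T$ contains some $A_0\in\mathcal L_0$ with $\mathcal D(A\setminus A_0)\le1/T$. Also $\mathrm{Bad}(A)\cap A_0\subseteq\mathrm{Bad}(A_0)$. So we may replace $\mathcal L$ by $\mathcal L_0$ at a cost of $1/T$.

For $x\in A_0$, let $d(x)=\mathcal D\{u\in A_0:u\lhd x\}$, and let $S=\{x\in A_0:d(x)\le2\theta/k\}$. The assumption on $\lhd$ gives

$$\tfrac12\mathcal D(S)^2\le\sum_{x\in S}\mathcal D(x)d(x)\le\frac{2\theta}k\,\mathcal D(S).$$

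Thus $\mathcal D(S)\le4\theta/k$. By a Chernoff bound, each $x\in A_0\setminus S$ lies in $\mathrm{Bad}(A_0)$ with probability at most $e^{-\theta/4}$. Sum this last contribution over $\mathcal L_0$. $\square$

When $\varphi(T)=T^{2/3}$ we have $q=1$, and the codewords are trivial. Otherwise we choose them as follows.

**Lemma 3.** *Let $\varepsilon$ be as in Definition 1, and put $b(\tau)=8(6+1/\varepsilon)(2+\ln\tau)$. In each component, the codewords can be chosen with the following property. For all positive integers $\tau,m$ with $m\ge b(\tau)$ and $\tau\le qm/8$, and every set of $\tau$ clues, fewer than $b(\tau)\tau/m$ colors fit at least $m$ of those clues.*

*Proof.* Choose all symbols independently and uniformly. Only the case $m\le\tau$ matters, and it forces $q\ge8$.

Let $Y=K+Kn$ bound the total number of colors and clues. We have $Y\le(64N)^3$ and $q\ge N^{3\varepsilon}$, so $\ln Y\le(6+1/\varepsilon)\ln q$.

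Fix $\tau$ clues and $k\ge b(\tau)\tau/m$ colors. The number of fitting pairs is a sum of independent indicators, one for each color and address, and has mean $k\tau/q$. It is at least $km$ with probability at most

$$\left(\frac{e\tau}{qm}\right)^{km}=e^{-zkm},\qquad\text{where }z=\ln\frac{qm}{e\tau}\ge1 .$$

Now $\ln q\le z+\ln(e\tau)\le z(2+\ln\tau)$, so $zb(\tau)\ge8\ln Y$. Also $km\ge b(\tau)\max(k,\tau)$. The probability is therefore at most $Y^{-4(k+\tau)}$.

There are at most $Y^{k+\tau}$ choices of the two sets, and at most $Y$ values of $m$. The total failure probability is at most $\sum_{k,\tau\ge1}Y^{-2(k+\tau)}<1$. $\square$

### B.2 Analysis of the learner

Let $v$ be the target's seed, in component $N$, with parameters $L,q,K$. Abbreviate $\varphi(T)$ and $\lambda(T)$ to $\varphi$ and $\lambda$. Note that

$$\lambda\kappa=\varphi,\qquad\lambda\kappa^2=T,\qquad\kappa\le\sqrt T\le\varphi.$$

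We may assume that $T$ exceeds a constant depending only on the function $\varphi$. After two incomparable keys have appeared, the learner is always correct, so we ignore those later rounds.

**Misclassification Error.** Every mistake is on a key that has not been seen and is not in the anchor. At most one mistake is on a key incomparable with an earlier observed key. The others lie on a single chain with the anchors. Each is larger than the anchor's last key at the time, if there is one. So it belongs to $\mathrm{Later}(\pi)$ and is not caused by rule 1.

Charge each mistake caused by rule 2 to the $\theta$ or more earlier rounds that triggered it. Suppose round $t$ is charged by keys $z$ and $z'$, with $z<z'$. From then on, the anchor's last key is at least $z$. Since $z\not\to x_t$, we have $x_t\notin\mathrm{Later}(z)\supseteq\mathrm{Later}(\pi)$. So round $t$ is never charged again, and rule 2 causes at most $2T/\theta$ mistakes.

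The same bound holds for rule 3, because $i(\pi)\ge h(x_t)$ once round $t$ has been charged twice.

A key on the chain with height $i(\pi)$ has own slot $s(\pi)$, so its entry there is its color. A play has at most one key for each epoch and color. Thus rule 4 causes at most one mistake per approval.

Mentions produce at most $T/\kappa=\varphi$ approvals. For approvals by clues, consider a block with $\tau\ge1$ distinct clues. Then $\tau\le\min(T,2\kappa^2)$, and there are two cases.

- If $\tau\le qm/8$, Lemma 3 applies, since $m\ge b(T)$ for large $T$. The block gives at most $b(T)\tau/m=O(\tau\log T/\kappa)$ approvals.
- Otherwise $\psi(N)\le q<8\tau/m\le16\psi(T)$. The function $\psi(x)/x^{3\varepsilon}$ is nondecreasing, so $N=O(T)$. Since $\lambda(x)$ is nondecreasing and $\lambda(x)/x$ is nonincreasing, $L=O(\lambda)$. The block gives at most $K=qL=O(\tau\lambda/m)=O(\tau/\kappa)$ approvals.

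The values of $\tau$ sum to at most $T$. There are therefore $O(\varphi\log T)$ approvals, which proves the mistake bound.

**Abstention Error.** We split the clean abstentions into three types.

*Points outside the pool of $v$.* Let $P$ be that pool. Take the sets $\mathrm{Later}(a)\setminus P$ for the keys $a$ of $v$, together with $\mathcal X\setminus P$. By (G3), they form a finite laminar family. Put $u\lhd x$ when $x\not\to u$.

By rules 1 and 2, abstaining on a point outside $P$ requires it to lie in $\mathrm{Bad}(\mathrm{Later}(\pi)\setminus P)$, computed from the earlier clean draws. The anchor is fixed before the next clean draw. So Lemma 2 bounds the probability of such an abstention on the $(k+1)$st clean draw. Summing over $k$ gives $O(\sqrt T\log T)$.

*Pool points with $h(x)\ne i(\pi)$.* Points of smaller height lie outside $\mathrm{Later}(\pi)$, so rule 1 covers them. For larger heights, use rule 3 and apply Lemma 2 to the sets $\{x:h(x)>i\}$ for $0\le i\le L$, with $u\lhd x$ when $h(u)\le h(x)$. This again gives $O(\sqrt T\log T)$.

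*Pool points with $h(x)=i(\pi)$.* Let $F_t$ be the set of pool points that have not appeared before round $t$ and do not occur in the current anchor. These sets decrease with $t$. The labels of all other pool points are implied by the history.

Consider the stage with epoch $i$, and let $\tau_i$ be its length. Let $\rho=r(s(\pi))$, where $(\iota,r)$ is the base seed under $v$. The name of a point in $F_t$ does not occur in $s(\pi)$. By (1), such a point either mentions $\rho$ or supplies a clue that $\rho$ fits. Distinct pool points supply distinct clues.

Call round $t$ *open* if it is clean, $x_t\in F_t$, and $\rho$ is not yet approved. Every abstention of the present type is in an open round with $h(x_t)=i$. The stage has at most $\lceil\kappa\rceil$ such rounds.

Each block has at most $m$ other open rounds. This also holds when $\varphi(T)=T^{2/3}$, because blocks then have length at most $m$. So the number of open rounds in the stage is at most

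$$\lceil\kappa\rceil+m\,(1+\tau_i/\kappa^2).\tag{3}$$

Rounds with $\mathcal D(F_t)\le1/T$ contribute at most one expected abstention. Divide the other rounds into $O(\log T)$ *periods*, according to the integer $k$ for which $2^{-k-1}<\mathcal D(F_t)\le2^{-k}$.

Condition on the history at the start of a period, and let $F$ be the value of $F_t$ at that time. Put

$$p_i=2^{k+1}\,\mathcal D\{x\in F:h(x)=i\},\qquad\text{so that }\sum_ip_i\le2 .$$

At most $2\lambda$ heights have $p_i>1/\lambda$. Their stages contribute at most $2\lambda\lceil\kappa\rceil\le4\varphi$ abstentions.

In a round of this period that belongs to stage $i$,

$$\Pr(\text{open and }h(x_t)=i\mid\text{past})\le p_i\Pr(\text{open}\mid\text{past}).$$

By (3), the expected contribution of the remaining stages is at most

$$\mathbb E\sum_{i:\,p_i\le1/\lambda}p_i\left(\lceil\kappa\rceil+m+\frac{m\tau_i}{\kappa^2}\right)\le2(\lceil\kappa\rceil+m)+\frac{mT}{\lambda\kappa^2}=O(\varphi).$$

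Summing over the periods gives $O(\varphi\log T)$. $\square$

## C Proof of Theorem 3

The notation in this appendix is independent of the construction above.

### C.1 The error is $O(\log T)$ or $\Omega(\sqrt T)$

For $B\ge2$, define the *$B$-rank* of a class $V$ recursively. The empty class has rank $-1$, and every nonempty class has rank at least $0$. The rank is at least $d+1$ if there are $B$ distinct labeled points with the following property: whichever one label is flipped, the subclass of $V$ consistent with the resulting $B$ labels has rank at least $d$. Call such a set a *star*. Rank is monotone under inclusion.

**All ranks of $\mathcal F$ are infinite.** We follow the lower bound of [EG25]. Put $b=\lfloor\sqrt T\rfloor$ and $B=2b$. Unfolding the definition gives a tree of stars of depth $b$. Choose a uniform path of flips, and a target consistent with it.

For $i=1,\dots,b$, show a block of $b$ independent uniform draws from the $i$th star on the path. One block, chosen uniformly and independently, is clean. The others are injected.

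In each round, with probability at least $1/4$, the flipped point has not yet appeared in the block and the current point is new to the block. Given any such history and the earlier flips, the current point is the flipped one with probability between $1/(2b)$ and $1/2$. The round is clean with probability $1/b$. Every output then costs at least $1/(2b)$, so $R_T\ge b/8$.

**Some $B$-rank of $\mathcal F$ is $d<\infty$.** Predict $y$ if the label $-y$ would lower the rank of the version space. Abstain if neither label would. There are at most $d$ mistakes, and at most $d+1$ periods of constant rank.

Fix a period that starts with version space $V$, and let $\xi_1,\xi_2,\dots$ be the subsequent clean draws. Call $l\in[k]$ *attackable* if $V$ keeps its rank when restricted to the wrong label on $\xi_l$ and the true labels on the other draws among $\xi_1,\dots,\xi_k$.

Any $B$ attackable indices would give a star showing that $V$ has a higher rank. So there are fewer than $B$ of them. An abstention on $\xi_k$ during the period makes $k$ attackable, which by exchangeability has probability at most $B/k$. Hence

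$$R_T\le d+(d+1)B(1+\ln T).$$

### C.2 If $R_k<k/2$ for one $k$, then $R_T\le T^{2/3+o(1)}$

Fix a learner with error at most $k/2-\eta$ at horizon $k$, where $0<\eta\le1$. Let $p_\sigma(x,y)$ be the probability that it predicts $y$ on $x$ after the labeled sequence $\sigma$.

Put $v_j=\eta4^{-j}$ and $\gamma=v_k/k$. Let $\Theta$ be the set of multiples of $v_k$ in $[-1,1]$. For $|\sigma|<k$ and $\theta\in\Theta$, define the *ballot*

$$C(\sigma,\theta)=\{(x,y):p_\sigma(x,y)>\theta\}.$$

For a target $f$, a ballot *covers* $x$ if it contains $(x,f(x))$. It is *refuted* by $x$ if it contains $(x,-f(x))$. Write $\sigma x$ for $\sigma$ followed by $(x,f(x))$.

**Lemma 4.** *For every $f\in\mathcal F$ and distribution $\mu$, there is a set $W$ of $f$-labeled sequences of length less than $k$ that contains the empty sequence. Each $\sigma\in W$ satisfies at least one of:*

- *(S) $\mu\{x:\sigma x\in W\}\ge\gamma$.*
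- *(V) Some $C(\sigma,\theta)$ covers $\mu$-mass at least $\gamma$, and $\sigma z\in W$ for every $z$ that refutes it.*

*Proof.* Consider adversaries that ignore the learner's outputs and toss a fair coin to decide whether each round is clean. Write the supremum of their expected remaining error after $\sigma$ as $(k-|\sigma|)/2-A(\sigma)$. Then $A(\emptyset)\ge\eta$ and $A\le k/2$, and $A=0$ at length $k$.

With $a=\mathbb E_{x\sim\mu}\,p_\sigma(x,f(x))$, backward induction gives

$$2A(\sigma)=a+\mathbb E_{x\sim\mu}A(\sigma x)+\inf_z\big[A(\sigma z)-p_\sigma(z,-f(z))\big].\tag{4}$$

Let $W=\{\sigma:A(\sigma)\ge v_{|\sigma|}\}$. Fix $\sigma\in W$ and put $v=v_{|\sigma|}$.

If $\mathbb E A(\sigma x)\ge v/2$, then $A(\sigma x)\ge v/4$ with probability at least $v/(2k)\ge\gamma$. This is (S).

Otherwise, choose $\theta\in\Theta\cap[a-v,\,a-v/2]$. The ballot $C(\sigma,\theta)$ covers mass at least $v/2\ge\gamma$. By (4), every refuter $z$ has $A(\sigma z)\ge3v/2-a+\theta\ge v/2$. This is (V). $\square$

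**Learner.** A *voter* is a sequence of fewer than $k$ round indices, in any order, together with some $\theta\in\Theta$. There are at most $M=|\Theta|(T+1)^k$ voters. Once its rounds are over, a voter becomes active with weight $1$. Its ballot is $C(\sigma,\theta)$, where $\sigma$ lists the examples of those rounds.

Let $\beta=T^{-1/3}$. In round $t$:

1. Predict a label $y$ if the active voters whose ballots contain $(x_t,y)$ have total weight at least $M$. If there is no such label, abstain.
2. After an abstention, multiply the weight of every active voter covering $x_t$ by $1+\beta$.
3. Delete every active voter refuted by $x_t$.

An abstention adds at most $\beta M$ weight, and a mistake deletes at least $M$. So $Err_{mis}\le1+\beta T$.

A voter's weight is raised only while it is below $M$. So while active, a voter covers at most

$$\Lambda=1+\frac{\ln M}{\ln(1+\beta)}=O(T^{1/3}\log T)$$

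rounds of abstention.

**Guards.** Guards are used only in the analysis, and they know $f$ and $\mathcal D$. A *basic guard* on a set $B$ of positive mass takes $W$ from Lemma 4 with $\mu=\mathcal D(\cdot\mid B)$. It keeps a sequence $\sigma\in W$ of past examples, initially empty, and works in *phases*.

- If $\sigma$ satisfies (S), the guard waits for a clean round with $x_t\in B$. That round ends the phase, and $x_t$ is appended if $\sigma x_t\in W$. In such a phase, the *exposed set* is empty.
- Otherwise the guard holds the voter given by (V), and exposes the points of $B$ that this voter does not cover. The phase ends when the voter is deleted, and the refuting example is appended. If the voter was deleted earlier, that example is appended at once, without a phase.

Each phase ends with an append with conditional probability at least $\gamma$, and there are fewer than $k$ appends. So the expected number of phases, given the history at the guard's start, is at most $P=1+k/\gamma$.

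In each phase, the exposed mass is at most $(1-\gamma)\mathcal D(B)$. At most $\Lambda$ clean abstentions in the phase fall in the unexposed part of $B$.

A *depth-1 guard* is a basic guard. A *depth-$d$ guard* runs a basic guard. During each of its phases with an exposed set of positive mass, it also runs a new depth-$(d-1)$ guard on that set. Its own exposed set is that of the innermost running guard, and its phase changes whenever any nested guard changes phase.

Put $\delta=(1-\gamma)^d$. By induction, a depth-$d$ guard on $B$ has:

- exposed mass at most $\delta\,\mathcal D(B)$;
- at most $P^d$ phases in expectation, given the history at its start;
- at most $d\Lambda$ clean abstentions per phase in the unexposed part of $B$.

Fix $d$. Before each round, let $U$ be the set of points that lie in the unexposed part of no existing guard. If $\mathcal D(U)>\beta$, start one new depth-$d$ guard on $U$, and keep it until the end.

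Let the guards be started on $B_0,\dots,B_{J-1}$, and let guard $j$ have $r_j$ phases. Outside the $J$ rounds that start a guard, $U$ has mass at most $\beta$. Therefore

$$\mathbb E[Err_{abs}]\le\beta T+\mathbb E[J]\,(1+d\Lambda P^d).\tag{5}$$

**Counting guards.** Write the indices $j<J\le T$ with $h=\lceil\log_2T\rceil$ bits, most significant first. If bit $l$ of $j$ is $0$, let $I_{j,l}$ be the interval of indices that agree with $j$ before bit $l$ and have bit $l$ equal to $1$.

For $x\in B_j$, let $S(x,j)$ be the set of such $l$ for which $x\in B_i$ for some $i\in I_{j,l}$. Suppose $j<j'$ and $x\in B_j\cap B_{j'}$. The first bit where $j$ and $j'$ differ lies in $S(x,j)$ but not in $S(x,j')$. So for fixed $x$ the sets $S(x,j)$ are distinct, and

$$\sum_{j:\,x\in B_j}\delta^{|S(x,j)|}\le(1+\delta)^h.\tag{6}$$

The phases of guard $j$ divide the later indices into at most $r_j$ intervals. For the indices $i$ in one such interval, all the sets $B_i\cap B_j$ lie in a single exposed set, of mass at most $\delta\mathcal D(B_j)$.

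These intervals and the disjoint intervals $I_{j,l}$ have at most $h+r_j$ intersecting pairs. Thus

$$\mathbb E_{x\sim\mathcal D(\cdot\mid B_j)}|S(x,j)|\le\delta(h+r_j).$$

Average (6) over $x\sim\mathcal D$, and use Jensen's inequality and $\mathcal D(B_j)>\beta$. On every run,

$$\beta\sum_{j<J}\delta^{\delta(h+r_j)}\le(1+\delta)^h .$$

Now take expectations, applying Jensen's inequality to each $r_j$ conditionally on the history at the start of guard $j$. This gives

$$\mathbb E[J]\le\beta^{-1}e^{\delta h}\,\delta^{-\delta(h+P^d)}=O_d\big(T^{1/3+\zeta}\big),\qquad\text{where }\zeta=\frac{\delta\,(1+\ln(1/\delta))}{\ln2}.$$

By (5), the total error is $O_d(T^{2/3+\zeta}\log T)$. The learner does not depend on $d$, and $\zeta\to0$ as $d\to\infty$. Hence $R_T\le T^{2/3+o(1)}$. Together with Section C.1 and the bound $R_T\le T/2$, this proves Theorem 3. $\square$
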